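\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{An explicit saddle representation\\
of continuous positively homogeneous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A saddle representation of a function is a single two-index family of linear
functions whose inf-sup and sup-inf both equal that function. Gorokhovik and
Trafimovich characterized continuous positively homogeneous functions by such
representations. Their proof combines the Demyanov--Rubinov theorem on
sublinear majorants with the separation of convex sets. We give a short proof
which uses neither. The family is written down by a formula in which each
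linear function involves just one value of the given function, and it is
checked directly from the definition of continuity. A similar formula covers
the Lipschitz case.

\medskip\noindent
\textbf{Keywords} Positively homogeneous functions $\cdot$ Saddle
representation $\cdot$ Lipschitz continuity

\smallskip\noindent
\textbf{Mathematics Subject Classification} 49J52 $\cdot$ 49J35
\end{abstract}

\section{Introduction}

Directional derivatives of nonsmooth functions are positively homogeneous
(p.h.), but as a rule they are neither convex nor concave. To state optimality
conditions in dual terms, one therefore expresses p.h.\ functions through
linear ones by an infimum of suprema or by a supremum of infima (see Demyanov
and Rubinov \cite{DR95} and Demyanov \cite{Dem99}). For Lipschitz continuous
p.h.\ functions, explicit formulas with one order of the two operations were
given by Evans and Souganidis \cite{ES} and by Akian, Gaubert and Hochart
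\cite{AGH}. Gorokhovik and Trafimovich \cite[Theorem~1]{GT17} (see also
\cite{GT16}) proved that for every continuous p.h.\ function one family of
linear functions can serve for both orders. Schwanke \cite{Sch} has since
applied their theorem to the functional calculus in vector lattices.

This note gives a simpler proof of the Gorokhovik--Trafimovich theorem. What
is new is the formula \eqref{family} for the required family. It replaces the
two existence theorems on which the original proof rests, and its verification
takes one continuity estimate and the evaluation of four inner products.

\section{Preliminaries}

A function $p:\R^n\to\R$ is \textit{positively homogeneous} if
$p(\lambda x)=\lambda p(x)$ whenever $x\in\R^n$ and $\lambda>0$. Such a
function vanishes at the origin and is determined by its values on the
Euclidean unit sphere, which we denote by $\Sigma$. Following \cite{GT17}, a
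family $\{a_{is}\in\R^n\mid i\in I,\ s\in S\}$, with $I$ and $S$ nonempty, is
said to provide a \textit{saddle representation} of $p$ if
\begin{equation}\label{saddle}
p(x)=\inf_{i\in I}\sup_{s\in S}\ip{a_{is}}{x}
    =\sup_{s\in S}\inf_{i\in I}\ip{a_{is}}{x}\quad\forall\,x\in\R^n.
\end{equation}

The argument of \cite{GT17}, which is the only one we know for general
continuous p.h.\ functions, has two stages. First, the theorem of Demyanov and
Rubinov \cite{DR95} supplies real-valued sublinear functions $\varphi_i$ and
superlinear functions $\psi_s$ with $p=\inf_i\varphi_i=\sup_s\psi_s$. (For the
history of that theorem, and a proof in normed spaces, see Gorokhovik
\cite{Gor18}.) Second, a separation theorem is applied to each pair $(i,s)$ to
find a linear function lying between $\psi_s$ and $\varphi_i$ on the whole
space.

Our proof uses no result of convex analysis. It relies on the trivial
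inequality $\sup\inf\le\inf\sup$ and on the following identities. For
$u,v\in\Sigma$ put
\[
d(u,v):=1-\ip{u}{v}=\tfrac12\|u-v\|^2\ge0 .
\]
Then
\begin{equation}\label{chord}
\ip{v-u}{u}=-d(u,v)\qquad\text{and}\qquad\ip{v-u}{v}=d(u,v).
\end{equation}

Two devices in the proof are borrowed. The estimate \eqref{penalty} is the
classical way of expressing continuity by a quadratic penalty, as in the proof
of Korovkin's theorem \cite{Kor}; a linear penalty plays a similar part in
\cite{Gor18}. The rule in \eqref{family} that the larger of two integers
decides the outcome resembles the integer games of implementation theory
(see Maskin \cite{Mas}).

\section{Main results}

\begin{theorem}[{\cite[Theorem~1]{GT17}}]\label{th1}
A function $p:\R^n\to\R$ is positively homogeneous and continuous if and only
if it has a saddle representation \eqref{saddle} by a family
$\{a_{is}\in\R^n\mid i\in I,\ s\in S\}$ such that, for every $x\in\R^n$,
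\begin{equation}\label{finite}
\inf_{i\in I}\ip{a_{is}}{x}>-\infty\quad\forall\,s\in S
\qquad\text{and}\qquad
\sup_{s\in S}\ip{a_{is}}{x}<+\infty\quad\forall\,i\in I.
\end{equation}
\end{theorem}

\begin{proof}
\textit{Necessity.} Let $p$ be p.h.\ and continuous, and let
$C:=\sup_{w\in\Sigma}|p(w)|<+\infty$. Take $I=S=\Sigma\times\N$, and for
$i=(u,k)$ and $s=(v,m)$ define
\begin{equation}\label{family}
a_{is}:=
\begin{cases}
p(u)\,u+m\,(v-u)&\text{if } k\ge m,\\[2pt]
p(v)\,v+k\,(v-u)&\text{if } k<m.
\end{cases}
\end{equation}
Since $\|a_{is}\|\le C+2\min\{k,m\}$, the conditions \eqref{finite} hold.

By homogeneity it suffices to check \eqref{saddle} on $\Sigma$. Fix
$x\in\Sigma$ and $\varepsilon>0$. There is $N\in\N$ such that
\begin{equation}\label{penalty}
|p(w)\ip{w}{x}-p(x)|\le\varepsilon+N d(w,x)\quad\forall\,w\in\Sigma.
\end{equation}
Indeed, the left-hand side is continuous in $w$ and vanishes at $w=x$, so for
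some $\delta>0$ it is at most $\varepsilon$ when $d(w,x)<\delta$. It never
exceeds $2C$, so any $N\ge 2C/\delta$ will do.

Put $j:=(x,N)$. For all $s=(v,m)$ and $i=(u,k)$, the formulas \eqref{chord}
and \eqref{family} give
\begin{align*}
\ip{a_{js}}{x}&=
\begin{cases}
p(x)-m\,d(v,x)&\text{if } N\ge m,\\
p(v)\ip{v}{x}-N d(v,x)&\text{if } N<m,
\end{cases}\\[4pt]
\ip{a_{ij}}{x}&=
\begin{cases}
p(u)\ip{u}{x}+N d(u,x)&\text{if } k\ge N,\\
p(x)+k\,d(u,x)&\text{if } k<N.
\end{cases}
\end{align*}
By \eqref{penalty} and $d\ge0$, in all cases
$\ip{a_{js}}{x}\le p(x)+\varepsilon$ and
$\ip{a_{ij}}{x}\ge p(x)-\varepsilon$. Hence
\begin{equation}\label{chain}
p(x)-\varepsilon
\le\sup_{s\in S}\inf_{i\in I}\ip{a_{is}}{x}
\le\inf_{i\in I}\sup_{s\in S}\ip{a_{is}}{x}
\le p(x)+\varepsilon .
\end{equation}
Letting $\varepsilon\to0$, we obtain \eqref{saddle}.

\textit{Sufficiency} (the easy direction, essentially as in \cite{GT17}).
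Positive homogeneity is clear from \eqref{saddle}. Apply \eqref{finite} to the
coordinate vectors and their negatives. This shows that each row
$\{a_{is}\mid s\in S\}$ and each column $\{a_{is}\mid i\in I\}$ is bounded.
Therefore each of the functions
\[
\varphi_i(x):=\sup_{s\in S}\ip{a_{is}}{x},\qquad
\psi_s(x):=\inf_{i\in I}\ip{a_{is}}{x}
\]
is Lipschitz continuous. Then $p=\inf_i\varphi_i$ is upper semicontinuous and
$p=\sup_s\psi_s$ is lower semicontinuous, so $p$ is continuous.
\end{proof}

\begin{remark}\label{r1}
The formula \eqref{family} describes a zero-sum game with payoff
$\ip{a_{is}}{x}$. Each player names a unit vector and an integer. The larger
integer decides at which of the two vectors $p$ is evaluated. The smaller one
is the stake in a bet on whose vector is closer to $x$. Since either player
can cap the stake, \eqref{finite} holds. A player who names $x$ and a large
integer never loses the bet, and if he is outbid, the bet repays the error in
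the evaluation up to $\varepsilon$.
\end{remark}

\begin{remark}\label{r2}
The index sets in \eqref{family} do not depend on $p$, and no choices are
made. If $p$ is changed by at most $\eta$ on $\Sigma$, each $a_{is}$ moves by
at most $\eta$. The proof of necessity is valid in any real inner product
space, because homogeneity and continuity at the origin already imply
$C<+\infty$. Finally, the functions $\varphi_i$ in the proof are sublinear and
the functions $\psi_s$ are superlinear. Thus the Demyanov--Rubinov theorem for
continuous functions, which is the starting point of \cite{GT17}, is obtained
here as a consequence.
\end{remark}

The Lipschitz case is deduced in \cite{GT17} from a further theorem on
uniformly bounded families of sublinear majorants. It too can be settled by a
formula, and the integers are no longer needed. We include the argument for
completeness. The idea of indexing by unit vectors, with the inequalities
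\eqref{two} below, appears in Subbotin's treatment of Hamilton--Jacobi
equations with Lipschitz continuous p.h.\ Hamiltonians \cite{Sub}.

\begin{theorem}[{\cite[Theorem~2]{GT17}}]\label{th2}
A function $p:\R^n\to\R$ is positively homogeneous and Lipschitz continuous if
and only if it has a saddle representation \eqref{saddle} by a bounded family
$\{a_{is}\in\R^n\mid i\in I,\ s\in S\}$.
\end{theorem}

In \cite{GT17} boundedness is expressed by the inequalities
$-M\|x\|<\inf_i\ip{a_{is}}{x}$ and $\sup_s\ip{a_{is}}{x}<M\|x\|$ with a fixed
$M>0$, which must be read for $x\ne0$.

\begin{proof}
Let $p$ be p.h.\ with Lipschitz constant $L$, so that $|p|\le L$ on $\Sigma$.
Take $I=S=\Sigma$ and define
\[
a_{uu}:=p(u)\,u,\qquad
a_{uv}:=p(u)\,u+4L\,\frac{v-u}{\|v-u\|}\quad\text{for } u\ne v.
\]
Then $\|a_{uv}\|\le5L$. Write $r:=\|u-v\|\le2$ and note that
$d(u,v)=r^2/2\le r$. By \eqref{chord},
\begin{equation}\label{two}
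\begin{aligned}
\ip{a_{uv}}{u}&=p(u)-2Lr\le p(u),\\
\ip{a_{uv}}{v}&=p(u)-p(u)\,d(u,v)+2Lr\ge p(u)+Lr\ge p(v).
\end{aligned}
\end{equation}
Thus $\ip{a_{xv}}{x}\le p(x)\le\ip{a_{ux}}{x}$ for all $x,u,v\in\Sigma$. This
gives \eqref{chain} with $\varepsilon=0$, and hence \eqref{saddle}.

Conversely, let \eqref{saddle} hold with $\|a_{is}\|\le M$ for all $i$ and
$s$. Then $p$ is p.h., and applying $\inf_i\sup_s$ to the inequality
$\ip{a_{is}}{x}\le\ip{a_{is}}{y}+M\|x-y\|$ yields $p(x)\le p(y)+M\|x-y\|$ for
all $x,y\in\R^n$.
\end{proof}

\section{Conclusions}

The formula \eqref{family} gives a saddle representation, satisfying the
finiteness conditions \eqref{finite}, for every continuous p.h.\ function. It
proves the theorem of Gorokhovik and Trafimovich in full from the definition
of continuity, with no prior construction of sublinear majorants or
superlinear minorants and no separation argument. Their characterization of
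Lipschitz continuous p.h.\ functions follows from a computation of the same
kind.

\end{document}
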